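# Minimax rates for the covariance of Lévy processes under arbitrary non-synchronous sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the co-integrated volatility of a two-dimensional Lévy process can be estimated when each component is observed on its own grid. The co-jumps have activity index $r<2$, while the activity index of the other jumps is unrestricted. For every pair of grids, the minimax risk equals an explicit functional of the grids up to logarithmic factors. For two regular grids of different frequencies we find the exact order. For independent Poisson observation times of intensity $n$, the exact rate is $n^{-1/2}$ if $r\le1$, $n^{-2(2-r)/(5-r)}$ if $1\le r\le 9/5$, and $n^{-3(2-r)/(12-4r)}$ if $r\ge9/5$. For $r>1$ this is polynomially faster than the optimal rate for $n$ equidistant synchronous observations. The Poisson rate and the equidistant synchronous rate both remain optimal for Itô semimartingales whose characteristics are $1/2$-Hölder in mean square.

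## 1. Introduction

In jump models for asset prices, dependence comes from correlated Brownian motions and from common jumps. Separating the two from discrete data is a basic problem of high-frequency statistics. It is hardest when the small jumps have infinite variation, because they then imitate a Brownian motion.

In the univariate case, Jacod and Reiß (2014) found the minimax rate for the volatility of a Lévy process with jump activity $r$, given $n$ equidistant observations:

$$
w_n=n^{-1/2}\quad(r\le1),\qquad w_n=(n\log n)^{(r-2)/2}\quad(r>1).\tag{1.1}
$$

In the bivariate case, Mancini (2017) showed that the speed of the truncated realized covariance depends on the dependence between the small jumps. Papagiannouli (2020a) introduced the co-jump condition

$$
\int_{\mathbb R^2}\big(1\wedge|x_1x_2|^{r/2}\big)F(d\mathbf x)\le M\tag{1.2}
$$

on the Lévy measure, and obtained the rate (1.1) for the covariance by a spectral estimator. Her result concerns one common equidistant grid. She left open whether it extends to Itô semimartingales.

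Two assets, however, are not traded at the same times. Hayashi and Yoshida (2005) constructed the standard estimator for non-synchronous observations of continuous processes. With jumps it estimates the whole quadratic covariation, co-jumps included (Bibinger and Vetter, 2015). Truncated versions remove the co-jumps (Mancini and Gobbi, 2012), and Koike (2016), who also allows noise, proved a central limit theorem for jumps of finite variation. Kappus (2015) used spectral methods on irregular grids to estimate a univariate jump density. To our knowledge, the optimal rate for the covariance under infinite variation jumps was not known for any non-synchronous scheme.

Our aim is to solve this problem for all schemes at once. To an observation interval $I$ of the first component and an observation interval $J$ of the second, we attach an *information* and a *resolution*:

$$
\omega_{IJ}=\frac{|I\cap J|^2}{|I||J|},\qquad
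\varepsilon_{IJ}=\min\Big\{(|I||J|)^{\frac{2-r}4},\ (|I|\wedge|J|)^{\frac{2-r}{4-r}}\Big\}.\tag{1.3}
$$

We prove that, up to logarithmic factors, the minimax risk is

$$
\rho=1\wedge\inf_{\theta>0}\big\{\theta+N(\theta)^{-1/2}\big\},\qquad N(\theta)=\sum_{I,J}\omega_{IJ}\mathbf 1_{\{\varepsilon_{IJ}\le\theta\}}.\tag{1.4}
$$

For Poisson times and for mixed frequencies we remove the logarithmic gap. We also answer Papagiannouli's question positively under a regularity condition in time. Some such condition is needed. Liu (2026) showed that, already in dimension one, (1.1) fails for $r>1$ over all Itô semimartingales, but holds under a continuity condition.

Our estimator combines the Hayashi–Yoshida sum over overlapping intervals with the cancellation of disjoint jumps used by Papagiannouli. The lower bound starts from the idea of Jacod and Reiß of matching two characteristic exponents at low frequencies. Two new difficulties arise. First, the exponents must agree on a hyperbolic cross, which we arrange by a telescoping sum in the manner of Smolyak (1963). Second, the observations do not split into independent blocks. We therefore bound the total variation distance by a degenerate bilinear statistic of a process with independent components.

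Sections 2 and 3 give the model and the assumptions. Section 4 defines the estimator and states the results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 compares the rates.

## 2. The underlying model

Let $\mathbf X=(X^{(1)},X^{(2)})$ be a Lévy process with triplet $(\mathbf b,C,F)$, relative to the truncation function $\kappa(\mathbf x)=\mathbf x/(1\vee\|\mathbf x\|)$. Its characteristic exponent is

$$
\Psi(\mathbf z)=i\langle\mathbf z,\mathbf b\rangle-\tfrac12\langle C\mathbf z,\mathbf z\rangle+\int\big(e^{i\langle\mathbf z,\mathbf x\rangle}-1-i\langle\mathbf z,\kappa(\mathbf x)\rangle\big)F(d\mathbf x).
$$

The dependence between the components is described by

$$
\Gamma(u,v)=\Psi(u,v)-\Psi(u,0)-\Psi(0,v)=-C^{12}uv+\int(e^{iux_1}-1)(e^{ivx_2}-1)F(d\mathbf x).\tag{2.1}
$$

Each component has finitely many observation times in $[0,1]$. Let $\mathcal I$ and $\mathcal J$ be the families of intervals $(s,t]$ between consecutive observation times of $X^{(1)}$ and of $X^{(2)}$. We call $\mathcal D=(\mathcal I,\mathcal J)$ the *design*. The data are the design and the increments $X^{(1)}(I)$, $I\in\mathcal I$, and $X^{(2)}(J)$, $J\in\mathcal J$. The joint characteristic function of these increments at $((\xi_I),(\eta_J))$ is

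$$
\exp\Big\{\sum_I|I|\Psi(\xi_I,0)+\sum_J|J|\Psi(0,\eta_J)+\sum_{I,J}|I\cap J|\,\Gamma(\xi_I,\eta_J)\Big\}.\tag{2.2}
$$

The matrix $(\sqrt{\omega_{IJ}})$ is familiar from the continuous case (Ogihara and Yoshida, 2014). Its entries are the inner products of the orthonormal families $(\mathbf 1_I/\sqrt{|I|})$ and $(\mathbf 1_J/\sqrt{|J|})$. Hence its operator norm is at most one, and

$$
\sum_{I,J}\omega_{IJ}\le\#\mathcal I\wedge\#\mathcal J.\tag{2.3}
$$

We also consider Itô semimartingales on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ with predictable spot characteristics $(\mathbf b_t,C_t,F_t)$. These define $\Psi_t$ and $\Gamma_t$ by the same formulas. The target is the co-integrated volatility $\int_0^1C^{12}_t\,dt$, which is $C^{12}$ for a Lévy process. The minimax risk over a class $\mathcal C$ is

$$
R(\mathcal D,\mathcal C)=\inf_{\widehat C}\ \sup_{\mathbf X\in\mathcal C}\ \mathbb E\Big|\widehat C-\int_0^1C_t^{12}\,dt\Big|.
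$$

A random design is always independent of $\mathcal F_1$, and the expectation then includes the design.

## 3. Assumptions

Fix $M>0$ and $r\in[0,2)$. We write $\|C\|_\infty$ for the maximal absolute row sum.

**Assumption (1-M).** $\|\mathbf b\|+\|C\|_\infty+\int(1\wedge\|\mathbf x\|^2)F(d\mathbf x)\le M$.

**Assumption (2-M).** Condition (1.2) holds, with the convention $0^0=0$.

The integral in (1-M) is finite for every Lévy measure, so it does not restrict the Blumenthal–Getoor indices of the components. It does not appear in the definition of the class in Papagiannouli (2020a), but uniform results need it. Without it, one could add independent Cauchy processes of arbitrarily large scale to the two components and make any fixed design uninformative.

For semimartingales we add regularity in time.

**Assumption (3-M).** $\mathbb E|\Psi_t(\mathbf z)-\Psi_s(\mathbf z)|^2\le M^2\|\mathbf z\|^4|t-s|$ for all $s,t\in[0,1]$ and $\|\mathbf z\|\ge1$.

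**Example 3.1.** Let $F_t$ be the image of a fixed measure $\lambda$ under a jump coefficient $\delta_t$, and let (1-M) hold at all times. Then (3-M) holds, with another constant, if

$$
\mathbb E\Big[\|\mathbf b_t-\mathbf b_s\|^2+\|C_t-C_s\|_\infty^2+\int\big(1\wedge\|\delta_t-\delta_s\|^2\big)d\lambda\Big]\le M|t-s|.
$$

Indeed, the values of the integrand of $\Psi(\mathbf z)$ at $\mathbf x$ and $\mathbf y$ differ by at most a constant times $\|\mathbf z\|^2(1\wedge\|\mathbf x-\mathbf y\|)(1\wedge\|\mathbf x\|+1\wedge\|\mathbf y\|)$, and the Cauchy–Schwarz inequality applies. Thus stochastic volatility, leverage and volatility jumps are allowed.

Below, $K$ and $c$ are positive constants that depend only on $r$ and $M$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. Assumption (1-M) gives

$$
|\Psi(\mathbf z)|\le3M\|\mathbf z\|^2\qquad(\|\mathbf z\|\ge1).\tag{3.1}
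$$

## 4. Theoretical results

**Definition 4.1.** The class $\mathcal L_M^r$ consists of the Lévy processes satisfying (1-M) and (2-M). The larger class $\mathcal S_M^r$ consists of the Itô semimartingales that satisfy (3-M) and whose spot characteristics satisfy (1-M) and (2-M) at all times.

We first construct the estimator for Lévy processes. It depends on a number $\ell\ge1$ and on a nonempty set $\mathcal E$ of overlapping pairs $(I,J)$. Let $[I]$ be the power of two with $|I|\le[I]<2|I|$, and put

$$
u_I=\sqrt{\ell/[I]},\qquad v_J=\sqrt{\ell/[J]},\qquad Z_I=e^{iu_IX^{(1)}(I)},\qquad Z'_J=e^{iv_JX^{(2)}(J)}.
$$

Group the intervals of $\mathcal I$ by the value of $[I]$. Within a group,

$$
\phi_I:=\mathbb EZ_I=e^{z_*|I|/[I]}
$$

with a single unknown $z_*=[I]\Psi(u_I,0)$, and $|z_*|\le3M\ell$. Let $\widehat z$ minimize $\sum_I|Z_I-e^{z|I|/[I]}|^2$, summed over the group, subject to $|\operatorname{Re}z|,|\operatorname{Im}z|\le(3M+1)\ell$. Set $\widehat\phi_I=e^{\widehat z|I|/[I]}$, and define $\phi'_J$ and $\widehat\phi'_J$ in the same way.

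With $\tau_{IJ}=|I\cap J|u_Iv_J$, let

$$
T=\operatorname{Re}\sum_{\mathcal E}\sqrt{\omega_{IJ}}\Big(\frac{Z_I}{\widehat\phi_I}-1\Big)\Big(\frac{Z'_J}{\widehat\phi'_J}-1\Big),\qquad
G(x)=\sum_{\mathcal E}\sqrt{\omega_{IJ}}\,\big(e^{-\tau_{IJ}x}-1\big).
$$

The *spectral estimator* $\widehat C^{12}$ minimizes $|G(x)-T|$ over $|x|\le M+1$.

Our main result is non-asymptotic and makes no assumption on the observation times.

**Theorem 4.2 (arbitrary designs).** *Let $\mathcal D$ be a deterministic design whose shortest interval has length $\delta$. Put $L=\log(e/\delta)$ and define $\rho$ by (1.4). Then*

$$
c\,L^{-2}\rho\ \le\ R(\mathcal D,\mathcal L_M^r)\ \le\ K\,L^{1/2}\rho .
$$

For the two classical non-synchronous designs we obtain the exact order. For $u,v>0$ put

$$
B(u,v)=\min\Big\{(uv)^{-\frac{2-r}2},\ (u\vee v)^{-\frac{4-2r}{4-r}}\Big\}.
$$

Then $\varepsilon_{IJ}=B(|I|^{-1/2},|J|^{-1/2})$. The function $B$ is non-increasing in each argument, and

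$$
B(su,sv)\ge s^{-2}B(u,v)\qquad(s\ge1).\tag{4.1}
$$

**Theorem 4.3 (mixed frequencies).** *Let $X^{(1)}$ be observed at the times $i/n_1$ and $X^{(2)}$ at the times $j/n_2$, where $n_1\ge n_2\ge1$. Put $\varepsilon=B(\sqrt{n_1},\sqrt{n_2})$ and $\ell_*=\log(e+\varepsilon\sqrt{n_2})$. Then*

$$
R(\mathcal D,\mathcal L_M^r)\asymp n_2^{-1/2}+B_*,\qquad
B_*=\min\Big\{(\sqrt{n_1n_2}\,\ell_*)^{-\frac{2-r}2},\ (n_1\ell_*)^{-\frac{2-r}{4-r}}\Big\}.
$$

By (4.1), $\varepsilon/\ell_*\le B_*\le\varepsilon$. So the rate $n_2^{-1/2}$ is attainable if and only if $\varepsilon\sqrt{n_2}$ stays bounded. Equivalently, $n_1$ must be at least of order $n_2^{\min\{r,\,2-r/2\}/(2-r)}$. Frequent observation of just one component therefore restores the parametric rate for every $r<2$.

**Theorem 4.4 (Poisson times).** *Let the observation times be the points in $[0,1]$ of two independent Poisson processes of intensity $n\in\mathbb N$. Then*

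$$
R(\mathcal D,\mathcal L_M^r)\asymp R(\mathcal D,\mathcal S_M^r)\asymp n^{-\alpha(r)},\qquad
\alpha(r)=\begin{cases}\dfrac12,&0\le r\le1,\\[2mm]\dfrac{2(2-r)}{5-r},&1\le r\le\dfrac95,\\[2mm]\dfrac{3(2-r)}{12-4r},&\dfrac95\le r<2.\end{cases}
$$

**Theorem 4.5 (common equidistant grid).** *If both components are observed at the times $i/n$, $n\ge2$, then $R(\mathcal D,\mathcal S_M^r)\asymp w_n$, with $w_n$ as in (1.1).*

## 5. Upper Bound

Let $d$ be the total number of groups in $\mathcal I$ and $\mathcal J$, and put

$$
N_{\mathcal E}=\sum_{\mathcal E}\omega_{IJ},\qquad B_{\mathcal E}=\max_{\mathcal E}B(u_I,v_J)\le1 .
$$

The upper bounds in Theorems 4.2 and 4.3 follow from one inequality.

**Proposition 5.1.** *For $\mathbf X\in\mathcal L_M^r$,*

$$
\mathbb E|\widehat C^{12}-C^{12}|\le K\big(B_{\mathcal E}+\ell^2B_{\mathcal E}^2\big)+e^{K\ell}\sqrt{d/N_{\mathcal E}}.
$$

The error never exceeds $2M+1$. In proving the proposition we may therefore assume that $8M\ell B_{\mathcal E}\le1$ and $d\le N_{\mathcal E}$.

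### 5.1. The bias-variance decomposition

Let $T^\circ$ be the statistic $T$ with the true $\phi_I,\phi'_J$ in place of their estimators. We have

$$
\tfrac12\ell\sqrt{\omega_{IJ}}\le\tau_{IJ}\le\ell\sqrt{\omega_{IJ}}\le\ell,
$$

so $-G'\ge e^{-K\ell}N_{\mathcal E}$ on $[-M-1,M+1]$. Suppose that $x_0$ lies in this interval and $G(x_0)=\mathbb ET^\circ$. The definition of the estimator gives $|G(\widehat C^{12})-G(x_0)|\le2|T-\mathbb ET^\circ|$. Hence

$$
|\widehat C^{12}-C^{12}|\le|x_0-C^{12}|+\frac{e^{K\ell}}{N_{\mathcal E}}\,|T-\mathbb ET^\circ|.\tag{5.1}
$$

The two terms are the deterministic and the stochastic error.

### 5.2. Bounding the deterministic error

**Lemma 5.2.** *Under (1-M) and (2-M), for $u,v\ge1$,*

$$
\Big|\frac{\Gamma(u,v)}{uv}+C^{12}\Big|\le4M\,B(u,v).
$$

*Proof.* Put $s=|x_1|\wedge u^{-1}$ and $t=|x_2|\wedge v^{-1}$. By (2.1), the left side is at most $4\int st\,dF$. Since $st\le(uv)^{-1}$ and $st\le1\wedge|x_1x_2|$, Assumption (2-M) gives $\int st\,dF\le M(uv)^{r/2-1}$.

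Next suppose, by symmetry, that $u\ge v$. Write

$$
st=s^{\frac{4-2r}{4-r}}\,\big((st)^{r/2}\big)^{\frac2{4-r}}\,(t^2)^{\frac{2-r}{4-r}} .
$$

The last two exponents add up to one, $s\le u^{-1}$, and $t^2\le1\wedge\|\mathbf x\|^2$. Hölder's inequality gives $\int st\,dF\le Mu^{-(4-2r)/(4-r)}$. ∎

**Lemma 5.3.** *There is an $x_0$ with $G(x_0)=\mathbb ET^\circ$ and $|x_0-C^{12}|\le8MB_{\mathcal E}\le1$.*

*Proof.* By (2.2) and Lemma 5.2,

$$
\mathbb ET^\circ=\sum_{\mathcal E}\sqrt{\omega_{IJ}}\,\big(\operatorname{Re}e^{-\tau_{IJ}(C^{12}+\zeta_{IJ})}-1\big),\qquad|\zeta_{IJ}|\le4MB_{\mathcal E}.
$$

Here $|\tau_{IJ}\zeta_{IJ}|\le1/2$. For complex $|z|\le1/2$ we have $e^{-2|z|}\le\operatorname{Re}e^z\le e^{2|z|}$. So $\mathbb ET^\circ$ lies between the two values $G(C^{12}\pm8MB_{\mathcal E})$, and the claim follows by continuity of $G$. ∎

### 5.3. Bounding the stochastic error

We start with the least squares step. Its total squared error is bounded independently of the size of the group.

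**Lemma 5.4.** *Let $Z_1,\dots,Z_p$ be independent with $|Z_i|\le1$ and $\mathbb EZ_i=e^{t_iz_*}$, where $t_i\in[1/2,1]$. Let $z_*$ lie in the square $S=\{|\operatorname{Re}z|,|\operatorname{Im}z|\le A\}$, $A\ge1$, and let $\widehat z$ be a least squares estimator over $S$. Then*

$$
\mathbb E\sum_i|e^{t_i\widehat z}-e^{t_iz_*}|^2\le e^{KA}.
$$

*Proof.* Put $f(z)=(e^{t_iz})_i$, $\epsilon=Z-f(z_*)$ and $D=\|f(\widehat z)-f(z_*)\|$. By the definition of $\widehat z$,

$$
D^2\le2|\langle\epsilon,f(\widehat z)-f(z_*)\rangle|.
$$

Divide $S$ into at most $KA^2$ closed squares $S_j$ of diameter at most $1/2$. Let $z_j$ minimize $\|f(z)-f(z_*)\|$ over $S_j$. Let $\mathbf n_j$ be the unit vector in the direction of $f(z_j)-f(z_*)$, or zero if this difference vanishes. These objects are deterministic.

For $z\in S_j$ we have $\|f(z)-f(z_j)\|\ge\frac14e^{-A}\sqrt p\,|z-z_j|$. If $\widehat z\in S_j$, then $\|f(z_j)-f(z_*)\|\le D$, and hence $|\widehat z-z_j|\le8e^AD/\sqrt p$. Splitting $f(\widehat z)-f(z_*)$ at $f(z_j)$, we obtain

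$$
D\le2\max_j|\langle\epsilon,\mathbf n_j\rangle|+\frac{16e^A}{\sqrt p}\sup_{z\in S}|\langle\epsilon,f'(z)\rangle|.
$$

For deterministic $\mathbf n$ we have $\mathbb E|\langle\epsilon,\mathbf n\rangle|^2\le\|\mathbf n\|^2$. So the maximum has second moment at most $KA^2$. The supremum is at most

$$
\sum_{k\ge0}\frac{(2A)^k}{k!}\Big|\sum_i\epsilon_it_i^{k+1}\Big|,
$$

which has $L^2$-norm at most $e^{2A}\sqrt p$. ∎

**Lemma 5.5.** $\mathbb E|T-\mathbb ET^\circ|\le e^{K\ell}\sqrt{dN_{\mathcal E}}$.

*Proof.* Put $Y_I=Z_I/\phi_I-1$ and $Y'_J=Z'_J/\phi'_J-1$. Each of the two vectors $Y,Y'$ has independent centered entries bounded by $e^{K\ell}$. With $W=(\sqrt{\omega_{IJ}}\,\mathbf 1_{\mathcal E}(I,J))$, we have $T^\circ=\operatorname{Re}Y^\top WY'$.

*Variance of $T^\circ$.* The pairs with $|I|\le|J|$ contribute $\sum_JU_J$, where

$$
U_J=Y'_J\sum_{I:|I|\le|J|}W_{IJ}Y_I,\qquad\mathbb E|U_J|^2\le e^{K\ell}\sum_IW_{IJ}^2 .
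$$

Let $J^*$ be the union of $J$ and all intervals $I$ with $|I|\le|J|$ that meet it. This is an interval, and $U_J$ depends only on the increments of $\mathbf X$ inside $J^*$.

An interval $I$ meets at most two intervals $J$ with $|J|\ge|I|$. Hence every point lies in at most three of the $J^*$. Colouring greedily in the order of the left endpoints splits the $J^*$ into three families of disjoint intervals. Within each family the $U_J$ are independent. The pairs with $|I|>|J|$ are treated symmetrically, so $\operatorname{Var}T^\circ\le e^{K\ell}N_{\mathcal E}$.

*Effect of the first step.* Let $V$ and $V'$ be the changes in $Y$ and $Y'$ when $\phi,\phi'$ are replaced by their estimators. All denominators have modulus at least $e^{-K\ell}$. Lemma 5.4, applied to each group, gives $\mathbb E\|V\|^2+\mathbb E\|V'\|^2\le de^{K\ell}$.

By independence of the entries, $\mathbb E\|WY'\|^2+\mathbb E\|W^\top Y\|^2\le e^{K\ell}N_{\mathcal E}$. The operator norm of $W$ is at most one, because $0\le W_{IJ}\le\sqrt{\omega_{IJ}}$. Therefore

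$$
|T-T^\circ|\le\|V\|\,\|WY'\|+\|W^\top Y\|\,\|V'\|+\|V\|\,\|V'\|.
$$

By the Cauchy–Schwarz inequality, the right side has expectation at most $e^{K\ell}(\sqrt{dN_{\mathcal E}}+d)$. Since $d\le N_{\mathcal E}$, the lemma follows. ∎

Inserting Lemmas 5.3 and 5.5 into (5.1) proves Proposition 5.1.

### End of the proof of the upper bounds in Theorems 4.2 and 4.3

For Theorem 4.2, the case $\rho=1$ is trivial. Otherwise take any $\theta$ with $N(\theta)>0$. Choose $\ell=1$, and let $\mathcal E$ consist of the overlapping pairs with $\varepsilon_{IJ}\le\theta$. Then $B_{\mathcal E}\le2\theta$ by (4.1), $N_{\mathcal E}=N(\theta)$ and $d\le KL$. Apply Proposition 5.1 and optimize over $\theta$.

For Theorem 4.3, let $\mathcal E$ contain all overlapping pairs. Here $d=2$. Each $I$ is covered by at most two intervals $J$, so $N_{\mathcal E}\ge n_2/2$.

Let $K_0\ge1$ be the constant in the exponent in Proposition 5.1, and take $\ell=1\vee\frac{\ell_*}{2K_0}$. Then $B_{\mathcal E}\le KB_*$. Moreover $\ell^2B_{\mathcal E}\le K$, since $B_*\le n_2^{(r-2)/2}$ and $\ell\le K\log(en_2)$. Finally, $\sqrt y\le y/\log y$ for $y\ge e$, so

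$$
e^{K_0\ell}n_2^{-1/2}\le K\,\frac{e+\varepsilon\sqrt{n_2}}{\ell_*\sqrt{n_2}}\le K\big(n_2^{-1/2}+B_*\big).\qquad∎
$$

### 5.4. Time-varying characteristics

On $\mathcal S_M^r$ we use local empirical characteristic functions, as Jacod and Todorov (2014) do for volatility. We combine them with the one-step correction from the estimation of smooth functionals (see Bickel and Ritov, 1988).

By Lemma 5.2, $\Gamma_t(u,u)/u^2\to-C_t^{12}$ as $u\to\infty$. So (3-M) implies $\mathbb E|C_t^{12}-C_s^{12}|^2\le K|t-s|$. With $t_k=(k-1)/p$, it follows that for $u,v\ge1$,

$$
\mathbb E\Big|\frac1p\sum_{k=1}^p\frac{-\operatorname{Re}\Gamma_{t_k}(u,v)}{uv}-\int_0^1C^{12}_t\,dt\Big|\le K\big(B(u,v)+p^{-1/2}\big).\tag{5.2}
$$

Two lemmas allow us to estimate this sum.

**Lemma 5.6.** *Let $\mathbf X\in\mathcal S_M^r$ and $\ell\ge1$. Let $\mathbf z_s$ be a deterministic step function on $(t,t+\Delta]$ with $\|\mathbf z_s\|\in\{0\}\cup[1,\infty)$ and $\int\|\mathbf z_s\|^2ds\le2\ell$. Then*

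$$
\Big\|\mathbb E\big[e^{i\int\langle\mathbf z_s,d\mathbf X_s\rangle}\,\big|\,\mathcal F_t\big]-e^{\int\Psi_t(\mathbf z_s)ds}\Big\|_{L^2}\le e^{K\ell}\sqrt\Delta .
$$

*Proof.* Put

$$
\mathcal M=\exp\Big\{i\int\langle\mathbf z_s,d\mathbf X_s\rangle-\int\Psi_s(\mathbf z_s)ds\Big\}.
$$

By Itô's formula, $\mathcal M$ is the terminal value of a local martingale starting from one at time $t$. By (3.1) this local martingale is bounded by $e^{K\ell}$, so $\mathbb E[\mathcal M|\mathcal F_t]=1$. The difference in the statement is therefore the conditional expectation of

$$
\mathcal M\,\big(e^{\int\Psi_s(\mathbf z_s)ds}-e^{\int\Psi_t(\mathbf z_s)ds}\big).
$$

Its modulus is at most $e^{K\ell}\int|\Psi_s(\mathbf z_s)-\Psi_t(\mathbf z_s)|ds$. Now apply (3-M). ∎

**Lemma 5.7.** *Let $V_1,\dots,V_p$ be random vectors in $\mathbb C^3=\mathbb R^6$, adapted to a filtration $(\mathcal G_k)$, and let $\mu_k$ be $\mathcal G_{k-1}$-measurable. Suppose that, for some $s,D\ge1$,*

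$$
\mathbb E\|V_k\|^2\le s^2,\qquad\mathbb E\big\|\mathbb E[V_k|\mathcal G_{k-1}]-\mu_k\big\|^2\le\frac{D^2}p,\qquad\mathbb E\|\mu_k-\mu_j\|^2\le\frac{D^2|k-j|}p .
$$

*Let $\Phi:\mathbb R^6\to\mathbb R$ and its derivatives of orders one and two be bounded by $D$. Then there is a function $\widehat\Phi$ of $V_1,\dots,V_p$, depending only on $\Phi$ and $s$, such that*

$$
\mathbb E\Big|\widehat\Phi-\frac1p\sum_k\Phi(\mu_k)\Big|\le\frac{KD^3s}{\sqrt p}.
$$

*Proof.* If $s>\sqrt p$, take $\widehat\Phi=0$. Otherwise put $h=\lceil s\sqrt p\,\rceil$ and

$$
\widehat\mu_k=\frac1h\sum_{j=k-h}^{k-1}V_j,\qquad
\widehat\Phi=\frac1p\sum_{k>h}\big\{\Phi(\widehat\mu_k)+\langle\nabla\Phi(\widehat\mu_k),V_k-\widehat\mu_k\rangle\big\}.
$$

The variables $V_j-\mathbb E[V_j|\mathcal G_{j-1}]$ are orthogonal, so

$$
\mathbb E\|\widehat\mu_k-\mu_k\|^2\le3\Big(\frac{s^2}h+\frac{D^2}p+\frac{D^2h}p\Big)\le\frac{KD^2s}{\sqrt p}.
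$$

By Taylor's formula, the $k$-th summand of $\widehat\Phi$ equals $\Phi(\mu_k)+\langle\nabla\Phi(\widehat\mu_k),V_k-\mu_k\rangle$, up to an error of at most $KD\|\widehat\mu_k-\mu_k\|^2$.

Since $\widehat\mu_k$ is $\mathcal G_{k-1}$-measurable, the average of the linear terms is a martingale of $L^2$-norm at most $KDs/\sqrt p$, plus a term of $L^2$-norm at most $KD^2/\sqrt p$. The omitted indices $k\le h$ contribute at most $Dh/p$. ∎

### End of the proof of the upper bound in Theorem 4.5

Take $p=n$, $\mathcal G_k=\mathcal F_{k/n}$ and $u=v=\sqrt{n\ell}$. For the $k$-th interval $I$, put

$$
Z=e^{iuX^{(1)}(I)},\qquad Z'=e^{iuX^{(2)}(I)},\qquad V_k=(Z,Z',ZZ'),
$$

$$
\mu_k=\big(e^{\Psi_{t_k}(u,0)/n},\ e^{\Psi_{t_k}(0,u)/n},\ e^{\Psi_{t_k}(u,u)/n}\big).
$$

The coordinates of $\mu_k$ have moduli in $[e^{-K\ell},1]$. On this range set $\Phi(\mu)=\ell^{-1}\log|\mu^{(1)}\mu^{(2)}/\mu^{(3)}|$, and extend $\Phi$ by smooth cutoffs. Then $\Phi(\mu_k)=-\operatorname{Re}\Gamma_{t_k}(u,u)/u^2$.

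By Lemma 5.6 and (3-M), Lemma 5.7 applies with $s^2=3$ and $D=e^{K\ell}$. Together with (5.2), it bounds the risk of $\widehat\Phi$ by

$$
K(n\ell)^{(r-2)/2}+e^{K_1\ell}n^{-1/2}
$$

for a constant $K_1$. Choose $\ell=1\vee\frac{(r-1)\log n}{4K_1}$. ∎

### End of the proof of the upper bound in Theorem 4.4

We may assume that $n$ is large. Divide $[0,1]$ into $p\ge n$ windows of length $\Delta=1/p$, and fix $0<a\le\Delta$. Call a window *good* if both of the following hold:

- It contains exactly two observation times of $X^{(2)}$, one in its first quarter and one in its last quarter.
- It contains exactly two observation times of $X^{(1)}$. The earlier lies in its second quarter, and their distance lies in $[a/8,a/4]$.

A good window contains observation intervals $I\subset J$. It has probability

$$
\pi=e^{-2n\Delta}\Big(\frac{n\Delta}4\Big)^2\,\frac{n^2\Delta a}{32}\ge c\,n^4\Delta^3a .
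$$

Given that the window is good, $|I|/a$ and $|J|/\Delta$ are independent, positive and bounded. Their laws do not depend on $n,a,\Delta$. Let $\psi_1,\psi_2$ be their moment generating functions.

Take $u=\eta/\sqrt a$ and $v=\eta/\sqrt\Delta$, where $\eta\le1$ is a small constant. Then $u\ge v\ge1$ for large $n$. For the $k$-th window put

$$
V_k=\pi^{-1}\mathbf 1_{\text{good}}\,(Z,Z',ZZ'),\qquad Z=e^{iuX^{(1)}(I)},\qquad Z'=e^{ivX^{(2)}(J)} .
$$

Let $\mathcal G_k$ be generated by $\mathcal F_{k\Delta}$ and the observation times up to $k\Delta$. Set

$$
\mu_k=\big(\psi_1(z_1),\ \psi_2(z_2),\ \psi_1(z_3)\psi_2(z_2)\big),
$$

where

$$
z_1=a\Psi_{t_k}(u,0),\qquad z_2=\Delta\Psi_{t_k}(0,v),\qquad z_3=a\big(\Psi_{t_k}(u,v)-\Psi_{t_k}(0,v)\big).
$$

Apply Lemma 5.6 for fixed $I,J$ and average over their conditional law. Together with (3-M), this verifies the moment conditions of Lemma 5.7 with $s^2=3/\pi$ and $D=K$.

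By (3.1), $|z_i|\le K\eta^2$. Since $\psi_1'(0)>0$, the function $\psi_1$ has a holomorphic local inverse near $\psi_1(0)=1$. Take a fixed smooth $\Phi$ of compact support such that, near $(1,1,1)$,

$$
\Phi(\mu)=\operatorname{Re}\big\{\psi_1^{-1}(\mu^{(1)})-\psi_1^{-1}(\mu^{(3)}/\mu^{(2)})\big\}.
$$

If $\eta$ is small enough, then $\Phi(\mu_k)=\operatorname{Re}(z_1-z_3)=-a\operatorname{Re}\Gamma_{t_k}(u,v)$.

Now $auv=\eta^2\sqrt{a/\Delta}$. By Lemma 5.7 and (5.2), the estimator $\widehat\Phi/(auv)$ has risk at most

$$
K\Big\{B(a^{-1/2},\Delta^{-1/2})+(n^4a^2\Delta)^{-1/2}+n^{-1/2}\Big\}.
$$

This is at most $Kn^{-\alpha(r)}$ for the following choices:

- $a=\Delta=1/n$ if $r\le1$;
- $a=\Delta=1/\lceil n^{4/(5-r)}\rceil$ if $1<r\le9/5$;
- $a=n^{-3(4-r)/(12-4r)}$ and $\Delta=1/n$ if $r>9/5$. ∎

## 6. Lower Bound

Since $\mathcal L_M^r\subset\mathcal S_M^r$, it suffices to consider Lévy processes. All our lower bounds come from one inequality.

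A *staircase* is a sequence of points $(u_k,v_k)$, $1\le k\le p$, with

$$
0=:u_0<u_1\le\dots\le u_p,\qquad v_1\ge\dots\ge v_p>v_{p+1}:=0,
$$

together with weights $m_1,\dots,m_p>0$ whose sum is at most one. Put $m_0=m_{p+1}=1$. The points $(u_{k-1},v_k)$, $1\le k\le p+1$, are the *corners* of the staircase. Define

$$
\Lambda(u,v)=(uv)^{1-r/2}+\frac uv+\frac vu,\qquad Q(u,v)=\mathbb E\sum_{I,J}\omega_{IJ}\,e^{-|I|u^2-|J|v^2},
$$

where the expectation is over the design if it is random.

**Proposition 6.1.** *For every design and every deterministic staircase, $R(\mathcal D,\mathcal L_M^r)\ge c/\Sigma$, where*

$$
\Sigma=\sum_{k=1}^p\Lambda(u_k,v_k)+\sum_{k=1}^{p+1}\frac{Q(u_{k-1},v_k)^{1/2}}{m_{k-1}\wedge m_k}.
$$

The first sum will control membership in the class. The second will control the distance between the hypotheses.

### 6.1. Two-hypothesis test

Let $\vartheta=c_0/\Sigma$, with a small constant $c_0$, and note that $\Sigma\ge2$. We construct two processes in $\mathcal L_M^r$ with $C^{12}=0$ and $C^{12}=\vartheta$. Their data laws will satisfy $\|\mathbb P_1-\mathbb P_0\|_1\le1$, where $\|\cdot\|_1$ is the total variation norm of a signed measure. For every estimator we then have

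$$
\mathbb E_0|\widehat C|+\mathbb E_1|\widehat C-\vartheta|\ge\vartheta\int d\mathbb P_0\wedge d\mathbb P_1\ge\frac\vartheta2,
$$

which proves the proposition.

### 6.2. Construction of the co-jump measure

Put $\sigma=M/6$ and write $\widehat f(\xi)=\int e^{i\xi x}f(x)dx$. Fix an even, smooth, compactly supported real function $\chi$ that equals one on $\{\xi^2\le4/\sigma\}$. Let $h$ be the real odd Schwartz function with $\widehat h(\xi)=i\xi\chi(\xi)$. For $u>0$ set

$$
\chi_u(\xi)=\chi(\xi/u),\qquad h_u(x)=u^2h(ux),
$$

and set $\chi_0=h_0=0$. Then $\widehat h_u=i\xi\chi_u$. Define

$$
H(\mathbf x)=\sum_{k=1}^p(h_{u_k}-h_{u_{k-1}})(x_1)\,h_{v_k}(x_2).
$$

By scaling,

$$
\int\big(|x_1x_2|^{r/2}+\|\mathbf x\|^2\big)\,|h_u(x_1)h_v(x_2)|\,d\mathbf x\le K\Lambda(u,v).
$$

For $2\le k\le p$, monotonicity of the staircase gives $\Lambda(u_{k-1},v_k)\le\Lambda(u_{k-1},v_{k-1})+\Lambda(u_k,v_k)$. Hence

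$$
\int\big(|x_1x_2|^{r/2}+\|\mathbf x\|^2\big)\,|H(\mathbf x)|\,d\mathbf x\le K\Sigma.\tag{6.1}
$$

We also place jumps on the axes, where (2-M) does not count them. Let $g(x)=(1+|x|)^{-4}$, so that $\int g=\int x^2g=2/3$. Let $\mathbf X^\circ$ have independent components, each with no drift and Gaussian variance $\sigma$. Their Lévy densities are, respectively,

$$
\sigma\sum_{k=1}^pm_ku_k^3\,g(u_kx)\qquad\text{and}\qquad\sigma\sum_{k=1}^pm_kv_k^3\,g(v_kx).
$$

For $s\in[0,1]$, let $\mathbf R^s$ be independent of $\mathbf X^\circ$, with triplet

$$
\Big(\mathbf 0,\ \begin{pmatrix}\sigma&s\vartheta\\ s\vartheta&\sigma\end{pmatrix},\ \vartheta\,\big(|H|-sH\big)(\mathbf x)\,d\mathbf x\Big).
$$

This is a valid triplet once $c_0\le\sigma$. Put $\mathbf X^s=\mathbf X^\circ+\mathbf R^s$, and let $\mathbb P_s$ be the law of its data.

By (6.1), the left side of (1-M) is at most $3\sigma+\frac43\sigma+Kc_0$, and that of (2-M) is at most $Kc_0$. Thus $\mathbf X^s\in\mathcal L_M^r$ if $c_0$ is small. Its co-integrated volatility is $s\vartheta$.

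### 6.3. Characteristic functions and marginal densities

We have $H(-\mathbf x)=H(\mathbf x)$ and $\int H=0$. So the exponent $\Psi^s$ of $\mathbf X^s$ satisfies

$$
\partial_s\Psi^s(\xi,\eta)=-\vartheta\xi\eta-\vartheta\widehat H(\xi,\eta)=:\vartheta\,\gamma(\xi,\eta).
$$

With the convention $\chi_{u_{p+1}}=1$, telescoping gives

$$
\gamma(\xi,\eta)=-\xi\eta\sum_{k=1}^{p+1}\big(\chi_{u_k}-\chi_{u_{k-1}}\big)(\xi)\,\big(1-\chi_{v_k}(\eta)\big).\tag{6.2}
$$

In particular $\gamma$ vanishes on the axes, so the marginal laws do not depend on $s$.

To bound the factors in (6.2), write $\|q\|_f^2=\int q^2/f$ for a positive density $f$. For every probability measure $\mu$, the Cauchy–Schwarz inequality gives $(q*\mu)^2\le(f*\mu)\,\big((q^2/f)*\mu\big)$. Hence

$$
\|q*\mu\|_{f*\mu}\le\|q\|_f.\tag{6.3}
$$

**Lemma 6.2.** *Let $f_t$ be the density at time $t>0$ of a Brownian motion of variance $\sigma$ plus an independent compound Poisson process. Suppose that the Lévy density is at least $\sigma mu^3g(ux)$, where $u>0$ and $0<m\le1$. Then*

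$$
\|f_t'\|_{f_t}^2\le\frac1{\sigma t},\qquad\|f_t'+h_u*f_t\|_{f_t}^2\le\frac K{mt}\,e^{-tu^2}.
$$

*Proof.* The first bound follows from (6.3) and the Gaussian case.

For the second, (6.3) lets us assume that the Lévy density equals $\sigma mu^3g(ux)$. Multiplying the process by $u$ and replacing $t$ by $tu^2$ reduces the claim to $u=1$. Write $\nu=\sigma mg$.

*The case $t\le1$.* Let $Y$ be the value of the process at time $t$, and let $x_j$ be its jumps up to that time. The Mecke formula for Poisson processes (Last and Penrose, 2017, Theorem 4.1) gives, for bounded measurable $\varphi$,

$$
\mathbb E\Big[\varphi(Y)\sum_j\frac{h(x_j)}{\nu(x_j)}\Big]=t\int\mathbb E[\varphi(Y+x)]\,h(x)\,dx .
$$

So $t\,(h*f_t)(Y)/f_t(Y)$ is the conditional expectation of $\sum_jh(x_j)/\nu(x_j)$ given $Y$. This sum has mean $t\int h=0$ and variance $t\int h^2/\nu\le Kt/m$. Therefore $\|h*f_t\|^2_{f_t}\le K/(mt)$. Together with the first bound, this proves the claim for $t\le1$.

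*The case $t\ge1$.* Let $\varphi_t$ be the $\mathcal N(0,\sigma t)$ density, and put $q=\varphi_t'+h*\varphi_t$. Let $\mu$ be the law of the compound Poisson part at time one. By (6.3), it suffices to bound $\|q*\mu\|^2_{\varphi_t*\mu}$.

The event of exactly one jump gives $\mu(dx)\ge cm\,g(x)dx$. Integrating $\varphi_t$ over $[-1,1]$ only, we get $\varphi_t*\mu\ge cm\,t^{-1/2}g$.

The second moment of $\mu$ is at most $\sigma$, and $1+|x+y|\le(1+|x|)(1+|y|)$. Minkowski's inequality and Plancherel's theorem therefore give

$$
\|q*\mu\|^2_{\varphi_t*\mu}\le\frac{K\sqrt t}m\int(1+|x|)^4q(x)^2dx\le\frac{K\sqrt t}m\int\big(|\widehat q|^2+|\widehat q\,''|^2\big)d\xi .
$$

Finally, $\widehat q(\xi)=-i\xi(1-\chi(\xi))e^{-\sigma t\xi^2/2}$ vanishes for $\xi^2\le4/\sigma$. Outside this set, $e^{-\sigma t\xi^2}\le e^{-2t}e^{-\sigma\xi^2/2}$. So the last integral is at most $Kt^4e^{-2t}$, which proves the claim. ∎

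### 6.4. Total variation distance

**Lemma 6.3.** $\|\mathbb P_1-\mathbb P_0\|_1\le K\vartheta\Sigma$.

*Proof.* First fix the design. Let $f_I$ and $\tilde f_J$ be the densities of the observed increments of the two components of $\mathbf X^\circ$. All these increments are independent, so their joint density is $f^\circ=\prod_If_I\prod_J\tilde f_J$. Put

$$
D_{I,k}=f_I'+h_{u_k}*f_I\quad(0\le k\le p),\qquad D_{I,p+1}=0,
$$

$$
\tilde D_{J,k}=\tilde f_J'+h_{v_k}*\tilde f_J\quad(1\le k\le p+1).
$$

Define $S=\sum_{k=1}^{p+1}S_k$, where

$$
S_k=\sum_{I,J}|I\cap J|\ \frac{D_{I,k-1}-D_{I,k}}{f_I}(x_I)\ \frac{\tilde D_{J,k}}{\tilde f_J}(y_J).
$$

We have $\widehat D_{I,k}=-i\xi(1-\chi_{u_k})\widehat f_I$, and similarly for $\tilde D_{J,k}$. By (6.2), the Fourier transform of $Sf^\circ$ is therefore

$$
\widehat{f^\circ}\cdot\sum_{I,J}|I\cap J|\,\gamma(\xi_I,\eta_J).
$$

Let $\mathbb Q_s$ be the law of the observed increments of $\mathbf R^s$, so that $\mathbb P_s=f^\circ*\mathbb Q_s$. By (2.2), differentiation in $s$ multiplies the characteristic function of $\mathbb P_s$ by $\vartheta\sum_{I,J}|I\cap J|\gamma(\xi_I,\eta_J)$. Comparing Fourier transforms, we obtain

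$$
\mathbb P_1-\mathbb P_0=\vartheta\int_0^1(Sf^\circ)*\mathbb Q_s\,ds .
$$

Convolution with a probability measure does not increase $\|\cdot\|_1$. Hence

$$
\|\mathbb P_1-\mathbb P_0\|_1\le\vartheta\int|S|f^\circ\le\vartheta\sum_k\Big(\int S_k^2f^\circ\Big)^{1/2}.
$$

The right side involves only the product law $f^\circ$.

Every $D_{I,k}$ and $\tilde D_{J,k}$ has integral zero. So under $f^\circ$, the summands of $S_k$ for different pairs $(I,J)$ are orthogonal. Lemma 6.2 and $u_{k-1}\le u_k$ now give

$$
\int S_k^2f^\circ\le\frac K{(m_{k-1}\wedge m_k)^2}\sum_{I,J}\omega_{IJ}\,e^{-|I|u_{k-1}^2-|J|v_k^2}.
$$

For $u_0=0$ and $v_{p+1}=0$ we used the first bound of that lemma.

This proves the claim for a fixed design. A random design has the same law under both hypotheses, so we average the bound and use Jensen's inequality. ∎

For small $c_0$, Lemma 6.3 gives $\|\mathbb P_1-\mathbb P_0\|_1\le1$. Proposition 6.1 is proved, and it remains to choose the staircases.

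### End of the proof of Theorem 4.2

Put $\theta=\rho/2$ and $\lambda=\theta^{-2/(2-r)}$. By (1.4), $N(\theta)\le\theta^{-2}$. By (2.3), $\sum\omega_{IJ}\le1/\delta$, and hence $\rho\ge\sqrt\delta$. A pair with $\varepsilon_{IJ}>\theta$ satisfies

$$
\sqrt{|I||J|}>1/\lambda\qquad\text{and}\qquad|I|\wedge|J|>\theta/\lambda.\tag{6.4}
$$

Let $j_0$ be the least integer with $4^{j_0}\ge1/\theta$. Take the points

$$
\big(2^j\sqrt{\lambda L},\ 2^{-j}\sqrt{\lambda L}\big),\qquad|j|\le j_0,
$$

with equal weights $1/p$. Here $p=2j_0+1\le KL$, and $\Lambda\le KL/\theta$ at each point.

An inner corner has $uv=\lambda L/2$, and the two end corners have $(u\vee v)^2\ge\lambda L/\theta$. In both cases (6.4) implies $|I|u^2+|J|v^2\ge L$. So at every corner,

$$
Q\le N(\theta)+e^{-L}/\delta\le2\theta^{-2}.
$$

Thus $\Sigma\le KL^2/\theta$, and Proposition 6.1 gives the lower bound. ∎

### End of the proof of Theorems 4.3 and 4.5

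Here one-point staircases with $m_1=1$ suffice. By (2.3), $Q\le n_2$. The point $(1,1)$ therefore gives the lower bound $cn_2^{-1/2}$.

Next take the point $(u,v)$, where

$$
u=\sqrt{2n_1\ell_*},\qquad \bar v=\sqrt{2n_2\ell_*},\qquad v=\bar v\vee u^{r/(4-r)}\le u .
$$

Then $(uv)^{1-r/2}=1/B(u,\bar v)$ and $u/v\le1/B(u,\bar v)$. By (4.1), $\Lambda(u,v)\le6/B_*$. At both corners,

$$
Q\le n_2e^{-2\ell_*}\le\varepsilon^{-2}\le B_*^{-2}.
$$

This gives the lower bound $cB_*$ and proves Theorem 4.3.

For $n_1=n_2=n$ we have $n^{-1/2}+B_*\asymp w_n$. This completes the proof of Theorem 4.5. ∎

### End of the proof of Theorem 4.4

Extend both Poisson processes to $\mathbb R$. The two gaps covering a fixed time have independent lengths with density $n^2se^{-ns}$. Also $\omega_{IJ}\le|I\cap J|/(|I|\vee|J|)$. Integrating over time, with $U=n+u^2$ and $V=n+v^2$, we get

$$
Q(u,v)\le n^4\int_0^\infty\!\!\int_0^\infty(s\wedge t)\,e^{-sU-tV}ds\,dt=\frac{n^4}{UV(U+V)}.\tag{6.5}
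$$

In particular $Q\le n$, so the point $(1,1)$ gives the lower bound $cn^{-1/2}$. This settles the case $r\le1$.

Let $r>1$, and put $\theta=n^{-\alpha(r)}$ and $A=\theta\sqrt n\ge1$. In this range $\alpha(r)$ is the larger of $\frac{2(2-r)}{5-r}$ and $\frac{3(2-r)}{12-4r}$. Therefore

$$
(nA^{2/3})^{1-r/2}\le1/\theta\qquad\text{and}\qquad(n\theta A)^{1-r/2}\le1/\theta.\tag{6.6}
$$

From now on we measure frequencies in units of $\sqrt n$. By (6.5),

$$
Q(x\sqrt n,y\sqrt n)^{1/2}\le\frac{A}{\theta\,x^2(1\vee y)},\tag{6.7}
$$

and the same bound holds at the mirror image $(y,x)$. Define

$$
(x_*,y_*)=\big(A^{1/2},\ \theta A^{1/2}\vee A^{1/12}\big),\qquad(x_j,y_j)=\big(4^jA^{1/3},\ 8^{-j}A^{1/3}\big).
$$

Keep those $j=0,\dots,j_0$ for which $y_j>y_*$; there may be none. For these indices $y_j>A^{1/12}$, which implies $x_j<x_*$. Also $y_*\le x_*$. So the retained points, the point $(x_*,y_*)$ and their mirror images form a staircase.

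Give weight $c\,2^{-j/2}$ to $(x_j,y_j)$ and its mirror image, and weight $c$ to each of the two end points. Here $c$ is small enough for the weights to sum to at most one.

*The first sum in $\Sigma$.* We have $x_jy_j=2^{-j}A^{2/3}$ and $x_*y_*\le\theta A\vee A^{2/3}$. The ratios satisfy $x_j/y_j=32^j\le x_*/y_*\le1/\theta$. By (6.6) and summation of geometric series, the first sum is at most $K/\theta$.

*The second sum in $\Sigma$.* Up to mirror images, the corners are the following.

- The corners $(x_{j-1},y_j)$, $1\le j\le j_0$, have $x^2y=2^jA/16$.
- The corner $(x_{j_0},y_*)$ has $x^2y\ge2^{j_0}A/8$, because $y_*\ge y_{j_0+1}$.
- The corner $(x_*,0)$ has $x^2=A$.
- If no index $j$ is retained, the first two kinds are replaced by the single corner $(y_*,y_*)$, which has $y_*^3\ge A$.

By (6.7), the second sum is at most

$$
\frac K\theta\Big(1+\sum_{j\ge0}2^{j/2}\,2^{-j}\Big)\le\frac K\theta .
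$$

Hence $\Sigma\le K/\theta$, and Proposition 6.1 gives $R(\mathcal D,\mathcal L_M^r)\ge c\,n^{-\alpha(r)}$. ∎

## 7. Discussion

The table compares the exact rates for $r>1$. On $\mathcal L_M^r$, its first row is the rate of Papagiannouli (2020a).

| Design | Minimax rate | Classes |
|---|---|---|
| Common equidistant grid | $(n\log n)^{-(2-r)/2}$ | $\mathcal L_M^r$, $\mathcal S_M^r$ |
| Independent Poisson times, $r\le9/5$ | $n^{-2(2-r)/(5-r)}$ | $\mathcal L_M^r$, $\mathcal S_M^r$ |
| Independent Poisson times, $r\ge9/5$ | $n^{-3(2-r)/(12-4r)}$ | $\mathcal L_M^r$, $\mathcal S_M^r$ |
| Regular grids, $n_1\ge n_2^{\min\{r,\,2-r/2\}/(2-r)}$ | $n_2^{-1/2}$ | $\mathcal L_M^r$ |

The two Poisson regimes correspond to the two terms of the resolution (1.3). For $1<r<9/5$, the optimal rate comes from the rare occasions on which both assets are traded twice in quick succession. For $r>9/5$, it comes from pairing very short returns of one asset with returns of typical length of the other. This second regime appears although no marginal activity index was imposed. It uses only the square integrability of small jumps, which every Lévy measure has.

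Some logarithmic factor in the lower bound of Theorem 4.2 is unavoidable. On the common equidistant grid with $r>1$, the risk has order $\rho\,(\log n)^{(r-2)/2}$. We do not claim that the powers of $L$ in that theorem are optimal.

Theorems 4.2 and 4.3 concern Lévy processes only. With time-varying characteristics, the location of the informative pairs in $[0,1]$ must matter as well. Finally, all results assume observations without microstructure noise, and the gains from very short intervals depend on this assumption.

## References

M. Bibinger and M. Vetter (2015). Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. *Annals of the Institute of Statistical Mathematics* 67.

P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

T. Hayashi and N. Yoshida (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11.

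J. Jacod and M. Reiß (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *The Annals of Statistics* 42.

J. Jacod and V. Todorov (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *The Annals of Statistics* 42.

J. Kappus (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

Y. Koike (2016). Estimation of integrated covariances in the simultaneous presence of nonsynchronicity, microstructure noise and jumps. *Econometric Theory* 32.

G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Y. Liu (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

C. Mancini (2017). Truncated realized covariance when prices have infinite variation jumps. *Stochastic Processes and their Applications* 127.

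C. Mancini and F. Gobbi (2012). Identifying the Brownian covariation from the co-jumps given discrete observations. *Econometric Theory* 28.

T. Ogihara and N. Yoshida (2014). Quasi-likelihood analysis for nonsynchronously observed diffusion processes. *Stochastic Processes and their Applications* 124.

K. Papagiannouli (2020a). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. *Electronic Journal of Statistics* 14. arXiv:1903.06585.

S. A. Smolyak (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148.
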